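# Learning DNF from Good Examples by Halving

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ling stated that k-term DNF and general DNF are PAC-learnable from generative representative presentations. We give a self-contained proof using one union bound and one halving argument. The k-term theorem is obtained in full. The general theorem cannot be, because its printed sample size is false: we show that it is too small by a factor proportional to the number of terms. We prove it with a sample size within a logarithmic factor of this lower bound, keeping the printed hypothesis size and, under two stated conventions, the printed running time.

## 1 Introduction

The difficulty of a learning problem depends on who chooses the examples. In PAC-learning [Valiant, 1984] they are random, and k-term DNF is then not learnable by k-term DNF unless RP = NP [Pitt and Valiant, 1988]. Ling [1991] also gives the learner positive examples from which every term of the target can be generated. The main results of that paper, Theorems 8.1 and 8.2, say that k-term DNF and general DNF then become learnable. The proofs are only sketched, with details deferred to a technical report that we have not seen.

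The closest argument known to us is that of Li and Vitányi [1991], for DNF with short terms under simple distributions. They form terms from pairs of positive examples, discard those refuted by negative examples, and follow Haussler [1988] in applying greedy set cover and Occam's razor. That route uses the approximation guarantee of greedy set cover and a sample bound for hypotheses that grow with the sample. To meet Ling's running time, it would also need bookkeeping to find the best term at each step.

We never look for a best term. We scan the terms and keep any that is good enough. Each scan halves the uncovered examples, and this one fact bounds both the size of the hypothesis and the running time.

The ingredients are not new. The union bound is that of [Blumer *et al.*, 1987], and covering by thresholds is a known technique (see [Cormode *et al.*, 2010]). For k-term DNF we only write out Ling's sketch, which we cannot shorten. Our contributions are the short proof for general DNF and the counterexamples that correct the original claims.

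## 2 Ling's Learning Model

A term *covers* the instances in $\{0,1\}^n$ that satisfy it. The size of a DNF is its number of terms. The learner knows a bound $s\ge1$ on the size of the target $f$, a constant $r\ge2$, and an integer-valued polynomial $p=p(n,s)$.

**Definitions.** For a nonempty set $S$ of instances, $lgg(S)$ is the conjunction of all literals true throughout $S$. The *candidates* of a set $R$ are the terms $lgg(S)$ with $S\subseteq R$ and $1\le|S|\le r$. A set $R$ of fewer than $p$ positive examples is a *generative representative presentation* of $f$ if $f$ is equivalent to a disjunction of at most $s$ candidates of $R$. We fix such a disjunction and call its terms *true*.

The learner receives an arbitrary such $R$ and parameters $0<\varepsilon,\delta\le1/2$. It draws independent labelled examples from an unknown distribution. With probability at least $1-\delta$, its output must have error at most $\varepsilon$ under that distribution.

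Ling states the following bounds.

| | Theorem 8.1 ($s=k$) | Theorem 8.2 (any DNF) |
|---|---|---|
| Terms output | $k$ | $p^{r+1}$ |
| Sample size | $O(\varepsilon^{-1}kr\ln(p/\delta))$ | $O(\varepsilon^{-1}r\ln(p/\delta))$ |
| Time | $O(\varepsilon^{-1}k^2rn\,p^{(r+1)(k+1)}\ln(p/\delta))$ | $O(\varepsilon^{-1}rn\,p^{r+1}\ln(p/\delta))$ |

We use two conventions, both only to match the time bound of Theorem 8.2.

- Ling names no machine model. We use the usual random access machine, whose words can hold an address, with bit strings packed into words.
- We compare the bounds for $p\ge s$. This is necessary if every $s$-term DNF is to have a presentation. Indeed, for $s\le 2^{n-1}$, a function true on exactly $s$ instances, all of even parity, needs all of them in $R$.

## 3 Polynomial Learning from Generative Examples

Every candidate is named by an $r$-tuple from $R$, so there are fewer than $p^r$ candidates. They can be listed in time $O(rnp^r)$.

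**Lemma 3.1** *Let $K\ge1$, and draw $m\ge\varepsilon^{-1}Kr\ln(p/\delta)$ examples. With probability at least $1-\delta$, every disjunction of at most $K$ candidates that is consistent with them has error at most $\varepsilon$.*

*Proof.* There are at most $p^{rK}$ disjunctions of at most $K$ candidates. One with error above $\varepsilon$ is consistent with probability at most $e^{-\varepsilon m}\le(\delta/p)^{rK}$. These probabilities sum to at most $\delta^{rK}\le\delta$. ∎

### 3.1 Learning k-term DNF

**Theorem 3.1** *From generative representative presentations, k-term DNF is PAC-learnable by k-term DNF with sample size $m=\lceil\varepsilon^{-1}kr\ln(p/\delta)\rceil$ and time $O(\varepsilon^{-1}k^2rn\,p^{rk}\ln(p/\delta))$.*

*Proof.* Test each disjunction of at most $k$ candidates against the sample, at cost $O(knm)$ each, and output a consistent one. The true terms show that one exists. Apply Lemma 3.1 with $K=k$. ∎

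This gives Theorem 8.1, with a smaller exponent in the time bound.

### 3.2 Learning General DNF

Polynomial learnability is already at hand. Delete every candidate that covers a negative example. The true terms survive, so the disjunction of the survivors is consistent, and Lemma 3.1 applies with $K=p^r$.

To reach Ling's running time, we keep only a few of the survivors, as in Figure 1.

```
T = the candidates of R;  h = false
draw m examples;  U = the set of positive ones
delete from T every term that covers a negative example
while U is not empty do                     {* one scan *}
    u = |U|
    for each t in T do
        if t covers at least u/(2s) members of U
            then h = h ∨ t;  remove those members from U
output h
```

FIGURE 1: THE COVERING ALGORITHM

**Lemma 3.2** *A scan adds at most $2s$ terms to $h$ and leaves $|U|<u/2$.*

*Proof.* Each added term removes at least $u/(2s)$ of the $u$ examples, which gives the first claim. Once a term has been examined, it covers fewer than $u/(2s)$ members of $U$, whether or not it was added. The true terms are all examined, number at most $s$, and together cover $U$. This gives the second claim. ∎

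Put
$$M=\lceil\varepsilon^{-1}sr\ln(p/\delta)\rceil,\qquad w=\lceil\log_2 2M\rceil,\qquad \ell=\min(n,2w).$$

**Theorem 3.2** *From generative representative presentations, any DNF with at most $s$ terms is PAC-learnable by DNF with at most $\min(2s\ell,\,p^r)$ terms, with sample size $m=2\ell M$ and time $O(\varepsilon^{-1}rn\,s\,p^{r}\ln(p/\delta))$.*

*Proof.* Initially $|U|\le2^\ell$, since $|U|\le 2^n$ and $|U|\le m\le 2w\cdot2M\le2^{2w}$. By Lemma 3.2 the algorithm stops within $\ell$ scans. Its output is therefore a consistent disjunction of at most $2s\ell$ distinct candidates. Lemma 3.1 with $K=2s\ell$ bounds the error.

The deletion step tests a term against an example at most $p^rm$ times. The scans do so at most $p^r(m+m/2+\cdots)\le 2p^rm$ times. A word holds at least $w$ bits, because at least $2M$ examples are stored. A test is thus a masked comparison of $\lceil n/w\rceil=O(n/\ell)$ words. Removing repetitions from $U$ by radix sort in base $2^w$ costs $O(mn/\ell)$. The total time, including the listing of candidates, is $O(rnp^r+p^rmn/\ell)=O(np^rM)$. ∎

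For $s\le p$ this is within the time bound of Theorem 8.2. If every bit operation is charged separately, our bound grows by the factor $\ell$ for the tests, which then cost $O(n)$ each.

## 4 How Many Examples Are Necessary

For general DNF, Ling's sketch applies the union bound to a single formula, the disjunction of all candidates. That formula need not be consistent with the sample, and deleting terms from it can produce exponentially many different formulas. No other algorithm can rescue the printed sample size.

The proof below combines the standard argument about unseen examples [Ehrenfeucht *et al.*, 1989] with a shattered set like that of [Littlestone, 1988] for sparse disjunctions.

**Theorem 4.1** *Let $b\ge1$, $d=2^b$, $n=d+b$, $s=d+1$, $r=2$ and $p=2n+s$. For $\varepsilon\le1/10$ and $\delta=1/10$, every learner of $s$-term DNF from generative representative presentations needs more than*
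$$db/(20\varepsilon)=\Omega(\varepsilon^{-1}s\ln p)$$
*examples, whatever its running time and the form of its output.*

*Proof.* Write instances as $(z,y)\in\{0,1\}^d\times\{0,1\}^b$, and let $e_i$ denote a unit vector. Take
$$R=\{(\mathbf 0,y): y\in\{0,1\}^b\}\cup\{(e_i,\mathbf 0):1\le i\le d\},$$
so that $|R|=2d<p$. For a $d\times b$ Boolean matrix $B$ with rows $B_i$, let
$$f_B=lgg\{(\mathbf 0,\mathbf 0),(\mathbf 0,\mathbf 1)\}\ \vee\ \bigvee_{i=1}^d lgg\{(e_i,\mathbf 0),(\mathbf 0,B_i)\}.$$
The first term says $z=\mathbf 0$. The term for row $i$ says $z\le e_i$ and $y\le B_i$, coordinatewise. Hence the same $R$ is a presentation of every $f_B$, and $f_B(e_i,e_j)=B_{ij}$.

Give each of the $db$ points $(e_i,e_j)$ probability $10\varepsilon/(db)$, and give the remaining probability to $(\mathbf 0,\mathbf 0)$. Choose $B$ uniformly at random.

A sample of size at most $db/(20\varepsilon)$ misses any given point $(e_i,e_j)$ with probability at least $1/2$. In that case $B_{ij}$ is independent of everything the learner sees. So the expected fraction of the $db$ points misclassified is at least $1/4$.

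For a PAC learner this fraction is at most $1/10$ with probability at least $9/10$. Its expectation is then at most $1/5$, a contradiction. ∎

Theorem 8.2 would allow only $O(b/\varepsilon)$ examples here, so it is false as printed. On this family, the sample size of Theorem 3.2 is optimal up to a factor $O(\ell)$.

## 5 Horn Clause Theories

Section 9 of [Ling, 1991] asserts, without stating a theorem, that logic programs can be inferred in polynomial time from generative examples and a suitable set of negative examples of polynomial size. There, a generative set contains, for each clause, the atoms of at most $r$ true instances whose least general generalization contains the clause.

The assertion fails if size means total length and, as elsewhere in Ling's model, additional correct examples may be present. The argument follows the one used for grammars in [de la Higuera, 1997].

**Theorem 5.1** *No deterministic learner, even with membership queries, has the following property. For every program $P$ with generative set $R$, there is a set $F$ of negative examples, of total length polynomial in that of $P$ and $R$, such that from $R$ and any set of negative examples containing $F$, the learner finds a program with the least Herbrand model of $P$ in time polynomial in the length of $P$ and its input.*

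*Proof.* Write numbers in unary with a successor symbol $\sigma$. Let $q_1,\dots,q_d$ be the first $d$ primes, so $q_d=O(d\log d)$ by Chebyshev's bound. Let $P_1$ consist of $Q(0)$, $Q(1)$ and, for each $i$, the clauses
$$A_i(0).\qquad A_i(1).\qquad A_i(\sigma^{q_i}X)\text{ :- }A_i(X).$$
Let $P_2$ also contain $Q(X)\text{ :- }A_1(X),\dots,A_d(X)$. Both programs have length polynomial in $d$. The instances $X=0$ and $X=1$ give the same generative set $R$ for both.

The two models differ exactly on the atoms $Q(x)$ with $x\ge2$ and $q_1\cdots q_d\mid x(x-1)$. Such atoms exist, and each has length greater than $2^{d/2}$. For large $d$, the sets $F_1,F_2$ promised for the two programs are therefore negative for both. All queries of polynomial length also receive the same answers. On input $R$ and $F_1\cup F_2$ the learner thus gives the same output for both targets, and is wrong for one of them. ∎

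We make no claim about the reading that allows arbitrarily long negative examples.

## 6 Conclusions and Further Research

A generative presentation supplies a short list of terms that contains the true ones. A union bound over disjunctions from this list proves polynomial learnability, and halving gives the finer bounds for general DNF. The presentation does not reveal which terms are true, and finding this out can take $\Omega(\varepsilon^{-1}s\ln p)$ random examples. We do not know whether the factor $\ell$ in Theorem 3.2 can be removed by a polynomial-time learner that outputs DNF.

## References

[Blumer *et al.*, 1987] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

[Cormode *et al.*, 2010] G. Cormode, H. Karloff, and A. Wirth. Set cover algorithms for very large datasets. In *Proceedings of CIKM*, 2010.

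[de la Higuera, 1997] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.

[Ehrenfeucht *et al.*, 1989] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261, 1989.

[Haussler, 1988] D. Haussler. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, 36(2):177–221, 1988.

[Li and Vitányi, 1991] M. Li and P. Vitányi. Learning simple concepts under simple distributions. *SIAM Journal on Computing*, 20(5):911–935, 1991.

[Ling, 1991] X.C. Ling. Inductive learning from good examples. In *Proceedings of IJCAI*, 1991.

[Littlestone, 1988] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

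[Pitt and Valiant, 1988] L. Pitt and L.G. Valiant. Computational limitations on learning from examples. *J. ACM*, 35(4):965–984, 1988.

[Valiant, 1984] L.G. Valiant. A theory of the learnable. *Comm. ACM*, 27(11):1134–1142, 1984.
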